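# DNFs with Evident Examples Have Exponential Dimension Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every two terms of a DNF formula disagree on at least two variables. Bary (2015) showed that such formulas can be learned efficiently, under every distribution, with 1-local membership queries, and that without queries they are at least as hard to learn as decision trees. Decision trees, however, are halfspaces in a feature space of quasi-polynomial dimension, so they can be learned in quasi-polynomial time with no queries. We ask whether these formulas have such a feature space too.

They do not. For every $\delta>0$ there is a polynomial size bound at which they require dimension $2^{\Omega(n^{1/3-\delta})}$, whatever features are used. This nearly matches the dimension $2^{\tilde O(n^{1/3})}$ that suffices for all polynomial-size DNFs. Even for the larger class of disjoint DNFs, the best earlier lower bound we know of is $n^{\Omega(\log n)}$. It follows, with no complexity assumption, that the reduction from decision trees cannot be reversed. We also show that for $s\le\sqrt n$ terms the logarithm of the dimension is $\sqrt s$, up to powers of $\log n$.

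## 1 Introduction

*Are well-separated cases easy to learn just by watching?* Think of a field guide to edible mushrooms in which any two entries disagree on at least two traits. A student who is shown an edible mushroom can ask, trait by trait, whether it would still be listed if that trait were different. The answers spell out a whole entry, because a single change never leads to another entry. A student who may not ask questions is told only which mushrooms are edible. Does the separation help this student too?

Bary (2015) studied the first student. The guide is a DNF formula, and the questions are *1-local membership queries*, which ask for the label of a point at distance one from a training example. Her algorithm recovers a term from an *evident* example, one that satisfies this term and is not within distance one of any other. When every two terms disagree on at least two variables, all positive examples are evident, and the algorithm needs no assumption on the distribution. We call such formulas *separated*.

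For the second student, she showed that doubling each variable turns a decision tree into a separated DNF. This reduction can account for at most a quasi-polynomial advantage of queries, since polynomial-size trees are halfspaces in dimension $n^{O(\log n)}$. General polynomial-size DNFs need dimension $2^{\tilde\Theta(n^{1/3})}$. It is natural to ask where separated DNFs lie between the two. In particular, are they just decision trees after a change of features?

We show that they lie essentially at the top. Separated DNFs with $n^2$ terms, the size used by Bary, need dimension $2^{\Omega(n^{7/22})}$. With $n^r$ terms the exponent becomes $\frac13-O(2^{-r})$. Consequently, no change of features turns them into decision trees of even quasi-polynomial size over quasi-polynomially many features.

Separation does help when there are few terms. We show that $s$-term separated DNFs can be learned without queries in time $2^{O(\sqrt s\log^{3/2}(ns))}$, and that dimension $2^{\Omega(\sqrt s)}$ is necessary for $s\le\sqrt n$. In comparison, general DNFs with $s\le n^{1/3}$ terms need dimension $2^{\Omega(s)}$.

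Our lower bounds are unconditional. They apply to linear predictors over a fixed feature map and to reductions between classes. They are not running-time lower bounds for arbitrary algorithms.

## 2 Previous Work

### 2.1 PAC Learning via Halfspaces

A class that consists of halfspaces in a known feature space can be learned by linear programming. A decision tree with $S$ leaves has rank at most $\log S$ (Ehrenfeucht and Haussler, 1989). It is therefore a decision list of width $\log S$ (Blum, 1992), and hence the sign of a polynomial of degree at most $\log S$. Klivans and Servedio (2004) proved that degree $O(n^{1/3}\log s)$ suffices for every $s$-term DNF. This nearly matches a lower bound of Minsky and Papert (1969).

Razborov and Sherstov (2010) extended that lower bound from monomials to arbitrary features: DNFs with $s$ terms over $s^3$ variables need dimension $2^{\Omega(s)}$. The terms of their formulas use disjoint sets of variables, so all of them can be satisfied at once. Sherstov and Wu (2019) proved stronger bounds for deeper circuits.

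Large dimension does not rule out other methods. Patel (2026) used a subclass of DNF to separate it from the cost of distribution-free learning with statistical queries.

### 2.2 Disjoint DNFs

A DNF is *disjoint*, or unambiguous, if no point satisfies two of its terms. With unrestricted membership queries, disjoint DNFs are learnable in polynomial time under the uniform distribution (Khardon, 1994), and indeed under every distribution (Bergadano et al., 1996; Beimel et al., 2000). Another line of work compares their width with the length of certificates for negative points (Göös, 2015; Pabbaraju, 2026).

Closest to our construction is the function SINK of Chattopadhyay et al. (2020), which tests whether a tournament has a sink. It is a small disjoint DNF, and they proved that it is hard to *approximate* by low-degree polynomials and, after composition with XOR, by low-rank matrices. Matching only the sign of a function can be much easier than approximating it, as a single conjunction shows. For sign representations of polynomial-size disjoint DNFs, the best dimension lower bound we know of is $n^{\Omega(\log n)}$. It follows by applying the bound of Forster (2002) to parities of $\log n$ variables.

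### 2.3 Local Membership Queries

Awasthi et al. (2013) introduced local queries and studied them under smooth distributions. Evident examples are due to Bary (2015). Bary-Weisberg et al. (2016) added that local queries do not help with distribution-free learning of several standard classes. Their evidence that queries are needed for evident examples is again the reduction from decision trees.

### 2.4 Other Related Work

Our proof borrows three tools. The first is Beigel's (1994) argument that a low-degree polynomial for a decision list must grow geometrically along a chain of inputs; see also Podolskii (2009) for faster growth from nested orders. The second is the dual polynomial for OR of Špalek (2008), which builds on ideas of Buhrman and Szegedy. The third is the passage from polynomials to arbitrary features of Razborov and Sherstov (2010), which combines Forster's theorem with pattern matrices (Sherstov, 2011). We prove the versions that we need.

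The new steps are Claims 6 and 7. Pointer jumping produces very long chains using few variables, and a tournament allows a chain to be started from any input.

## 3 Setting

### 3.1 The PAC Model and Local Queries

The instance space is $\mathcal X_n=\{0,1\}^n$ and the labels are $0$ and $1$. A PAC learner for a class $\mathcal H$ sees independent examples from an unknown distribution, labeled by an unknown $h\in\mathcal H$. With probability at least $3/4$ it must output a hypothesis with error below $\epsilon$. A learner with 1-local queries may also ask for the label of any Hamming neighbor of an example.

Logarithms are in base two. Polynomials are real and are evaluated on Boolean inputs, so they may be taken to be multilinear. We write $|u|$ for the number of ones in $u$.

### 3.2 Dimension Complexity

**Definition 1.** The *dimension complexity* $\operatorname{dc}(\mathcal H)$ is the least $R$ for which there are vectors $\phi_x\in\mathbb R^R$ for $x\in\mathcal X_n$, and $\theta_h\in\mathbb R^R$ for $h\in\mathcal H$, such that
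$$(2h(x)-1)\langle\phi_x,\theta_h\rangle>0\qquad\text{for all }x\text{ and }h.$$

This quantity is also called sign-rank. If every $h\in\mathcal H$ is the sign of a polynomial of degree at most $D$, then $\operatorname{dc}(\mathcal H)\le(n+1)^D$.

We use two published facts.

**Fact 1** (Forster, 2002). *Let $\phi_1,\dots,\phi_t\in\mathbb R^R$, with $t\ge R$, be such that every $R$ of them are linearly independent. There is an invertible matrix $A$ for which the unit vectors $\phi_i'=A\phi_i/\|A\phi_i\|$ satisfy $\frac1t\sum_i\langle\phi'_i,\theta\rangle^2=\frac1R$ for every unit vector $\theta$.*

**Fact 2** (Buhrman et al., 1999). *For $0<\eta\le1/3$, a conjunction of $\ell$ literals can be approximated to within $\eta$ on all Boolean inputs by a polynomial of degree $O(\sqrt{\ell\log(1/\eta)})$.*

## 4 The Dimension of DNFs with Evident Examples

### 4.1 Definitions and Notations

All terms are assumed to be satisfiable. Two terms *clash* on a variable if one contains the variable and the other contains its negation.

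**Definition 2.** A DNF is *disjoint* if every two of its terms clash on at least one variable. It is *separated* if every two clash on at least two variables. We write $\mathrm{Dis}(n,s)$ and $\mathrm{Sep}(n,s)$ for the classes of functions on $\mathcal X_n$ computed by such formulas with at most $s$ terms.

Clearly $\mathrm{Sep}(n,s)\subseteq\mathrm{Dis}(n,s)$, and the dimension complexity of both classes is nondecreasing in $n$ and $s$. We prove upper bounds for the larger class and lower bounds for the smaller one.

**Definition 3** (Bary, 2015). A point $x$ satisfies a term $T$ of a DNF *evidently* if it satisfies $T$, and neither $x$ nor any of its neighbors satisfies another term.

**Claim 1.** *A DNF is separated if and only if each of its positive points satisfies some term evidently.*

**Proof.** In a separated DNF, points that satisfy different terms are at distance at least two. Conversely, suppose that $T$ and $T'$ clash on at most one variable. Then some $x$ that satisfies $T$ is within distance one of a point that satisfies $T'$. This $x$ does not satisfy $T$ evidently, and since it satisfies $T$, it satisfies no other term evidently. ∎

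Thus the separated DNFs are exactly the formulas that meet the assumption of Bary's Theorem 1 under every distribution. By that theorem, $\mathrm{Sep}(n,n^r)$ is learnable in polynomial time with 1-local queries, for every fixed $r$.

### 4.2 Upper Bounds

The theorem of Klivans and Servedio gives $\log\operatorname{dc}(\mathrm{Dis}(n,s))=O(n^{1/3}\log s\log n)$. For small $s$, disjointness gives a better bound.

**Theorem 1.** *Let $n,s\ge2$. Every function in $\mathrm{Dis}(n,s)$ is the sign of a polynomial of degree $O(\sqrt{s\log(ns)})$. Hence*
$$\log\operatorname{dc}(\mathrm{Dis}(n,s))=O\big(\sqrt s\log^{3/2}(ns)\big),$$
*and the class is PAC learnable without queries in time $2^{O(\sqrt s\log^{3/2}(ns))}\operatorname{poly}(1/\epsilon)$.*

**Proof.** Let $T_1,T_2,\dots$ be the terms. For each $j\ne i$, pick a literal of $T_i$ whose negation is in $T_j$, and let $H_i$ be the conjunction of these literals. Put $\eta=1/(4\sqrt{ns})$. Since $H_i$ has fewer than $s$ literals, Fact 2 gives an $\eta$-approximation $a_i$ of $H_i$ of degree $O(\sqrt{s\log(ns)})$. Let $e_i(x)$ be the number of literals of $T_i$ that are false at $x$. This is a polynomial of degree at most one. Define
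$$p(x)=\sum_i\big(a_i(x)^2+\eta^2\big)\big(1-2e_i(x)\big).$$

If $x$ is negative, every summand is negative. If $x$ satisfies $T_i$, the $i$th summand is at least $(1-\eta)^2\ge9/16$. In this case $H_j(x)=0$ for all $j\ne i$, so the other summands have total absolute value at most $s\cdot2\eta^2\cdot2n=1/4$. Hence $p(x)>0$.

The learner uses linear programming to find a polynomial of this degree that is consistent with the sample. The usual VC bound for halfspaces completes the proof. ∎

### 4.3 Lower Bounds

Our main result says that the exponent $1/3$ cannot be lowered for separated DNFs.

**Theorem 2.** *Let $r\ge2$ be an integer and let $\delta_r=1/(18\cdot2^r-6)$. For every $n\ge2^{53}\cdot3^{6r2^r}$,*
$$\log\operatorname{dc}(\mathrm{Sep}(n,n^r))\ \ge\ 2^{-20}\,n^{1/3-\delta_r}.$$

For $r=2$ the exponent is $7/22$. We may also take the largest $r$ that the theorem allows. Then $r2^r=\Theta(\log n)$ and $r\le\log\log n$, so $n^{\delta_r}=2^{O(r)}$ is polylogarithmic. Thus with $n^{\log\log n}$ terms, the logarithm of the dimension is $n^{1/3}$ up to powers of $\log n$.

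The same method shows that Theorem 1 is nearly tight.

**Theorem 3.** *For every $s\le\sqrt n$, we have $\log\operatorname{dc}(\mathrm{Sep}(n,s))\ge\lfloor2^{-14}\sqrt s\rfloor$.*

Both theorems follow from the claims below. Given a low-degree polynomial $p$ with nearly the right signs, we change the input step by step so as to increase $|p|$. In a decision list this process ends once the variables of highest priority have been set. A tournament has no highest priority, since its winner can always be overthrown. We can therefore start at the maximum of $|p|$ and still increase it, which is a contradiction.

To handle arbitrary features we must allow small sign errors.

**Definition 4.** A polynomial $p$ *fits* a Boolean function $h$ on a set $Y$ if, throughout $Y$, we have $p\ge-1$ where $h=1$ and $p\le1$ where $h=0$.

From now on, $c=2^{12}$.

#### 4.3.1 Two Ways to Change the Input

We start with a variant of Špalek's dual polynomial.

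**Claim 2.** *For every integer $D\ge1$ there is a function $\psi:\{0,1\}^{cD^2}\to\mathbb R$ such that:*

1. *$\sum_u\psi(u)q(u)=0$ for every polynomial $q$ of degree at most $D$.*
2. *$\psi(0)=1$, and $\psi(u)\le0$ when $|u|=1$.*
3. *$\sum_{|u|\ge2}|\psi(u)|\le2^{-9}$ and $\sum_{u\ne0}|\psi(u)|\le2$.*

**Proof.** Let $J=\{1\}\cup\{ci^2:1\le i\le D\}$. By Lagrange interpolation, every univariate $Q$ of degree at most $D$ satisfies
$$Q(0)=\sum_{j\in J}\lambda_jQ(j),\qquad\lambda_j=\prod_{j'\in J\setminus\{j\}}\frac{j'}{j'-j}.$$
Here $\lambda_1>0$, and taking $Q=1$ gives $\sum_j\lambda_j=1$. Moreover,
$$|\lambda_{ci^2}|=\frac1{ci^2-1}\prod_{\substack{1\le t\le D\\t\ne i}}\frac{t^2}{|t^2-i^2|}=\frac1{ci^2-1}\cdot\frac{2(D!)^2}{(D-i)!\,(D+i)!}\le\frac4{ci^2}.$$
Therefore $\sum_{j\ne1}|\lambda_j|\le8/c=2^{-9}$ and $\lambda_1\le1+2^{-9}$.

Set $\psi(0)=1$, set $\psi(u)=-\lambda_{|u|}/\binom{cD^2}{|u|}$ when $|u|\in J$, and set $\psi(u)=0$ otherwise. Properties 2 and 3 follow. Property 1 holds because the average of $q$ over the inputs of weight $j$ is a polynomial in $j$ of degree at most $D$. ∎

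The first way to change the input increases $|p|$ by flipping the label.

**Claim 3.** *Let $q$ have degree at most $d$ on $\{0,1\}^{cd^2}$. Suppose that $q(0)\ge4$ and that $q(u)\le1$ for all $u\ne0$. Then $|q(u)|\ge256\,q(0)$ for some $u\ne0$.*

**Proof.** By Claim 2,
$$q(0)=-\sum_{u\ne0}\psi(u)q(u)\le2+2^{-9}\max_{u\ne0}|q(u)|.$$
The claim follows since $q(0)-2\ge q(0)/2$. ∎

The second way needs no information about signs, and it loses a bounded factor. It is a form of the small-error lower bound for OR of Buhrman et al. (1999).

**Claim 4.** *Let $K$ divide $\Delta$, and let $q$ have degree at most $\Delta$ on $\{0,1\}^{c\Delta^2/K}$. Then $|q(u)|\ge3^{-K}|q(0)|$ for some $u\ne0$.*

**Proof.** Split the variables into $K$ blocks of size $c(\Delta/K)^2$. Let $\Psi$ be the product, over the blocks, of the function $\psi$ from Claim 2 with $D=\Delta/K$. Every monomial of $q$ has degree at most $\Delta/K$ in some block, so $\sum_u\Psi(u)q(u)=0$. Also, $\Psi(0)=1$ and $\sum_u|\Psi(u)|\le3^K$. Hence $|q(0)|\le3^K\max_{u\ne0}|q(u)|$. ∎

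#### 4.3.2 Long Chains

Fix a degree bound $d\ge1$ and put $k=4d$. Consider inputs $y=(y_0,\dots,y_{k-1})$ that consist of $k$ *registers* $y_a\in\{0,1\}^W$. A register is *empty* if all its bits are zero, and *used* otherwise. Let $\nu(y)$ be the number of used registers.

Let $\operatorname{Ext}(y)$ be the set of inputs that agree with $y$ on every register that is used in $y$. Note that $y'\in\operatorname{Ext}(y)$ implies $\operatorname{Ext}(y')\subseteq\operatorname{Ext}(y)$.

**Definition 5.** A family $h_0,\dots,h_{k-1}$ of Boolean functions of $y$ is *$(K,b)$-steep* if the following holds for all $y$, $a$ and $p$. Suppose that

- $\nu(y)\le2d-b$ and register $a$ is empty in $y$;
- $p$ has degree at most $d$ and fits $h_a$ on $\operatorname{Ext}(y)$;
- $|p(y)|\ge4^K$.

Then there is $y'\in\operatorname{Ext}(y)$ with $\nu(y')\le\nu(y)+b$ and $|p(y')|\ge256^K|p(y)|$.

**Claim 5.** *Let $W=cd^2$, and let $h_a(y)=1$ if and only if register $a$ is empty. This family is $(1,1)$-steep.*

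**Proof.** Since $h_a(y)=1$ and $|p(y)|\ge4$, we have $p(y)\ge4$. Writing any nonzero string into register $a$ gives a point of $\operatorname{Ext}(y)$ at which $p\le1$. Apply Claim 3 to this register. ∎

For Theorem 2 we need a much steeper family. Let $r\ge2$ and $g\ge3^r$ be integers, and put
$$K_i=g^{2^i-1},\qquad b_i=3^{i-1}K_i/g,\qquad d=K_{r+1},\qquad W=4cgd^2.\tag{1}$$
Then $K_{i+1}=gK_i^2$. For $1\le i\le r$, the number $K_i$ divides $d$, and $b_i$ is an integer with $b_i\le K_i$.

Number the positions in a register $1,\dots,W$. Let $\operatorname{last}(y_a)$ be the position of the last one in register $a$, or $0$ if it is empty. We read this position as a pointer to a register:
$$\pi_y(a)=\operatorname{last}(y_a)\bmod k,\qquad h^{(i)}_a(y)=\pi_y^{\,i}(a)\bmod2.$$
So $h_a^{(i)}$ follows $i$ pointers, starting from $a$, and outputs the parity of the register it reaches.

**Claim 6.** *For $1\le i\le r$, the family $(h^{(i)}_a)_a$ is $(K_i,b_i)$-steep, and each of its members has a disjoint DNF with at most $(W+1)^i$ terms.*

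**Proof.** Each condition $\operatorname{last}(y_a)=j$ is a conjunction of literals. Hence the inputs on which the walk from $a$ reads a given sequence of positions $(j_1,\dots,j_i)$ form a subcube or the empty set. These sets are pairwise disjoint. Since $k$ is even, the nonempty ones with $j_i$ odd give the required DNF.

We prove steepness by induction. In each case, let $y,a,p$ be as in Definition 5.

*Base case.* Here $K_1=g$, $b_1=1$ and $h^{(1)}_a(y)=\operatorname{last}(y_a)\bmod2$. Divide the first $2cgd^2$ positions of register $a$ into $g$ consecutive windows of length $2cd^2$. We perform $g$ rounds, and round $t$ writes only in window $t$. All the inputs considered lie in $\operatorname{Ext}(y)$.

At the start of a round we have $|p|\ge4$, so the sign $\sigma$ of $p$ is positive exactly when the current label is $1$. Take the $cd^2$ positions in window $t$ whose parity differs from the current label. Writing any nonzero string in these positions flips the label, and so makes $\sigma p\le1$. By Claim 3, one such string multiplies $|p|$ by at least $256$. After $g$ rounds we have gained a factor of $256^g$ and used one register.

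*Inductive step.* Assume the claim for some $i<r$, and let $p$ fit $h_a^{(i+1)}$ on $\operatorname{Ext}(y)$. Put
$$L=2K_{i+1}/K_i,\qquad\omega=2cd^2/K_i.$$
By (1), $L\omega=W$, the number $\omega$ is a multiple of $k$, and $1+Lb_i\le b_{i+1}$. Divide register $a$ into $L$ consecutive windows of length $\omega$. Starting with $y^0=y$, we construct $y^1,\dots,y^L\in\operatorname{Ext}(y)$ such that:

- register $a$ of $y^t$ is zero outside its first $t$ windows;
- at most $\nu(y)+tb_i$ registers other than $a$ are used in $y^t$;
- $|p(y^t)|\ge16^{tK_i}|p(y)|$.

Suppose that $y^{t-1}$ is given, where $t\le L$. The number of registers that are used in $y^{t-1}$ or equal to $a$ is at most
$$\nu(y)+(t-1)b_i+1\ \le\ 2d-b_{i+1}+(L-1)b_i+1\ \le\ 2d-b_i.\tag{2}$$
So at least half of the $k$ registers are empty and different from $a$. All residues modulo $k$ occur equally often in window $t$. We can therefore choose $\omega/2=cd^2/K_i$ positions in this window that point to such registers.

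Apply Claim 4 to these positions, with $\Delta=d$ and $K=K_i$. It gives an input $\tilde y\in\operatorname{Ext}(y)$, obtained from $y^{t-1}$ by writing a nonzero string in them, such that
$$|p(\tilde y)|\ \ge\ 3^{-K_i}|p(y^{t-1})|\ \ge\ 3^{-K_i}4^{K_{i+1}}\ \ge\ 4^{K_i}.$$

The last one in register $a$ of $\tilde y$ is in a chosen position, so register $a'=\pi_{\tilde y}(a)$ is empty in $\tilde y$. By (2), $\nu(\tilde y)\le2d-b_i$. Register $a$ is now used, so it is constant on $\operatorname{Ext}(\tilde y)$. On this set, then, $h_a^{(i+1)}=h_{a'}^{(i)}$, and $p$ fits $h_{a'}^{(i)}$.

The induction hypothesis gives $y^t\in\operatorname{Ext}(\tilde y)$, with at most $b_i$ additional used registers, such that
$$|p(y^t)|\ge(256/3)^{K_i}|p(y^{t-1})|\ge16^{K_i}|p(y^{t-1})|.$$
Register $a$ is the same in $y^t$ as in $\tilde y$, so all three properties hold.

Finally, $\nu(y^L)\le\nu(y)+Lb_i+1\le\nu(y)+b_{i+1}$, and $16^{LK_i}=256^{K_{i+1}}$. So we may take $y'=y^L$. ∎

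#### 4.3.3 Starting a Chain Anywhere

Let $(h_a)$ be any $(K,b)$-steep family, where $K$ divides $d$ and $b\le K$. Put $m=8cd^2/K$, which is a multiple of $k$. We encode a tournament on $\{0,\dots,m-1\}$ by bits $z_{vv'}$ for $v<v'$, where $z_{vv'}=1$ means that $v$ beats $v'$. A *winner* is a vertex that beats all the others. Define
$$f(z,y)=\bigvee_{v=0}^{m-1}\Big(\,[v\text{ is the winner of }z]\ \wedge\ h_{v\bmod k}(y)\Big).\tag{3}$$

Being the winner is a conjunction of literals, and the conjunctions for $v<v'$ clash on $z_{vv'}$. Hence if each $h_a$ has a disjoint DNF with at most $s_0$ terms, then $f$ has a disjoint DNF with at most $ms_0$ terms.

**Claim 7.** *If $p$ has degree at most $d$ and fits $f$ on the whole cube, then $|p|\le2^{10d}$ on the whole cube.*

**Proof.** Let $M=|p(z^*,y^*)|$ be the maximum of $|p|$, and suppose that $M>2^{10d}$.

We first empty most of the registers. For $\alpha\in\{0,1\}^k$ let
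$$G(\alpha)=p(z^*,\alpha_0y^*_0,\dots,\alpha_{k-1}y^*_{k-1}).$$
This polynomial has degree at most $d$. In its multilinear expansion, the coefficient of $\prod_{a\in S}\alpha_a$ is $\sum_{A\subseteq S}(-1)^{|S\setminus A|}G(\mathbf 1_A)$. Therefore
$$M=|G(1,\dots,1)|\le\sum_{|S|\le d}2^{|S|}\max_{|A|\le d}|G(\mathbf 1_A)|\le3^k\max_{|A|\le d}|G(\mathbf 1_A)|.$$
Since $3^k=81^d$, there is an input $(z,y)$ with $\nu(y)\le d$ and
$$|p(z,y)|\ge81^{-d}M\ge12^d.$$

Starting there, we perform $d/K$ rounds. Each round multiplies $|p|$ by at least $(256/3)^K$ and increases $\nu(y)$ by at most $K$.

At the start of a round, $\nu(y)\le2d-K$ and $|p(z,y)|\ge12^d$. At least half of the registers are empty, so we can choose a set $U$ of $m/2=c(2d)^2/K$ vertices $v$ for which register $v\bmod k$ is empty. For $u\in\{0,1\}^U$, extended by zeros outside $U$, define a tournament $z^u$ by
$$z^u_{vv'}=u_v+(1-u_v)(1-u_{v'})\,z_{vv'}\qquad(v<v').$$
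Then $z^0=z$. For every $u\ne0$, the least vertex $v$ with $u_v=1$ is the winner of $z^u$.

The polynomial $u\mapsto p(z^u,y)$ has degree at most $2d$. By Claim 4 with $\Delta=2d$, some $u\ne0$ satisfies
$$|p(z^u,y)|\ge3^{-K}|p(z,y)|\ge4^K.$$
Let $v$ be the winner of $z^u$, and let $a=v\bmod k$. Register $a$ is empty, $\nu(y)\le2d-b$, and $p(z^u,\cdot)$ fits $h_a$. By steepness there is $y'$ with $\nu(y')\le\nu(y)+K$ and
$$|p(z^u,y')|\ge(256/3)^K|p(z,y)|.$$
The next round starts from $(z^u,y')$.

After the last round,
$$|p|\ge(256/3)^d\cdot81^{-d}M=(256/243)^dM>M,$$
which contradicts the choice of $M$. ∎

**Remark.** If $f$ were the sign of a polynomial of degree at most $d$, every positive multiple of that polynomial would fit $f$. So Claim 7 already shows that the threshold degree of $f$ exceeds $d$.

#### 4.3.4 From Polynomials to Arbitrary Features

The next claim is the method of Razborov and Sherstov, stated in terms of polynomials instead of dual witnesses, together with Bary's doubling of variables.

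**Claim 8.** *Let $f\in\mathrm{Dis}(N,s)$. Suppose that every polynomial of degree at most $d$ that fits $f$ on $\mathcal X_N$ is bounded there by $2^{10d}$ in absolute value. Then $\operatorname{dc}(\mathrm{Sep}(2^{23}N,s))\ge2^d$.*

**Proof.** Let $B=2^{22}$. For $x\in\{0,1\}^{[N]\times[B]}$, $V\in[B]^N$ and $w\in\{0,1\}^N$, write
$$x|_V=(x_{1,V_1},\dots,x_{N,V_N}),\qquad f_{V,w}(x)=f(x|_V\oplus w).$$
Each $f_{V,w}$ is obtained from $f$ by renaming and negating variables, so it has a disjoint DNF with at most $s$ terms. Give each variable a twin, and replace each literal by its conjunction with the same literal of the twin. Every clash becomes two clashes. We get a separated DNF over $2BN=2^{23}N$ variables whose value at $(x,x)$ is $f_{V,w}(x)$.

Let $R=\operatorname{dc}(\mathrm{Sep}(2^{23}N,s))$. By the above, there are vectors $\phi_x,\theta_{V,w}\in\mathbb R^R$ such that
$$\mu(x,V,w)=\langle\phi_x,\theta_{V,w}\rangle$$
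has the sign of $2f_{V,w}(x)-1$. We have $d<N$, since otherwise large multiples of $2f-1$ would violate the hypothesis. So we may assume that $R\le2^{BN}$.

Perturb the vectors $\phi_x$, keeping all signs, so that every $R$ of them are independent. Let $A$ be the matrix from Fact 1. Replace $\phi_x$ and $\theta_{V,w}$ by the unit vectors in the directions of $A\phi_x$ and $(A^{-1})^{\top}\theta_{V,w}$. The signs of $\mu$ are unchanged, and now $|\mu|\le1$. For uniform and independent $x,V,w$,
$$\mathbb E|\mu|\ge\mathbb E\mu^2=1/R.$$

For $\xi\in\{0,1\}^N$ define
$$P(\xi)=\mathbb E\big[\mu(x,V,w)\ \big|\ x|_V\oplus w=\xi\big].$$
The string $x|_V\oplus w$ is uniform, and it determines the sign of $\mu$. Hence $P$ has the sign of $2f-1$, and $\mathbb E|P|=\mathbb E|\mu|\ge1/R$.

We next show that $P$ is close to a polynomial of degree $d$. Write $\chi_S(\xi)=\prod_{i\in S}(1-2\xi_i)$. For $I\subseteq[N]\times[B]$ and $S\subseteq[N]$, put
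$$\hat\phi(I)=\mathbb E_x[\chi_I(x)\phi_x],\qquad\hat\theta_V(S)=\mathbb E_w[\chi_S(w)\theta_{V,w}],\qquad V(S)=\{(i,V_i):i\in S\}.$$
The Fourier coefficients of $P$ are
$$\hat P(S)=\mathbb E\big[\mu\cdot\chi_S(x|_V)\chi_S(w)\big]=\mathbb E_V\big\langle\hat\phi(V(S)),\hat\theta_V(S)\big\rangle.$$
By Parseval's identity, $\sum_I\|\hat\phi(I)\|^2=1$, and $\sum_S\|\hat\theta_V(S)\|^2=1$ for every $V$. A fixed set $I$ can equal $V(S)$ only when $S$ is its projection to $[N]$, and this happens with probability at most $B^{-|I|}$. By the Cauchy–Schwarz inequality,
$$\sum_{|S|>d}|\hat P(S)|\le\Big(\mathbb E_V\sum_{|S|>d}\|\hat\phi(V(S))\|^2\Big)^{1/2}\le\Big(\sum_{|I|>d}B^{-|I|}\|\hat\phi(I)\|^2\Big)^{1/2}\le\eta,$$
where $\eta=B^{-(d+1)/2}=2^{-11(d+1)}$.

Let $p=\sum_{|S|\le d}\hat P(S)\chi_S$. Then $|P-p|\le\eta$ everywhere, so $p/\eta$ fits $f$. By the hypothesis,
$$1/R\le\max|P|\le(2^{10d}+1)\eta\le2^{-d}.\qquad∎$$

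#### 4.3.5 Completing the Proofs

**Proof of Theorem 2.** Let $\tau=6\cdot2^r-2$ and $g=\lfloor(2^{-53}n)^{1/\tau}\rfloor$. The assumption on $n$ gives $g\ge3^r$. Choose the parameters as in (1), so that
$$gd^3=g^\tau\le2^{-53}n.$$
Let $f$ be the function (3) for the family $(h^{(r)}_a)$, with $K=K_r$ and $b=b_r$. By Claim 6, this family is steep, so Claim 7 applies to $f$.

We count variables and terms. Since $K_r^2=d/g$, we have $m^2=64c^2gd^3$. The number of variables of $f$ is therefore
$$N=\binom m2+kW\le(32c^2+16c)\,gd^3\le2^{30}gd^3,$$
and $2^{23}N\le n$. Next, $m\le2^{15}d^2$ and $W+1\le2^{15}gd^2\le n$. So the number of terms is at most
$$m(W+1)^r\le2^{45}(gd^3)^2\,n^{r-2}\le n^r.$$
Claim 8 now gives $\log\operatorname{dc}(\mathrm{Sep}(n,n^r))\ge d$.

It remains to estimate $d=g^{2^{r+1}-1}$. We have $(2^{r+1}-1)/\tau=\frac13-\delta_r$. Also $g\ge3^r\ge2^{r+1}$, so $(1+1/g)^{2^{r+1}}\le3$. Thus
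$$d\ \ge\ \tfrac13(g+1)^{2^{r+1}-1}\ \ge\ \tfrac13\,(2^{-53}n)^{1/3-\delta_r}\ \ge\ 2^{-20}n^{1/3-\delta_r}.\qquad∎$$

**Proof of Theorem 3.** Let $d=\lfloor2^{-14}\sqrt s\rfloor$. We may assume that $d\ge1$. Let $f$ be the function (3) for the family of Claim 5, with $K=b=1$. Each $h_a$ is a single term, so $f$ has $m=2^{15}d^2\le s$ terms. It has $N=\binom m2+4cd^3\le2^{30}d^4$ variables, and $2^{23}N\le s^2\le n$. Apply Claims 7 and 8. ∎

We can now answer the question about decision trees. Bary's reduction is a single map on instances under which every tree becomes a separated DNF. Any such map in the opposite direction has an exponential blow-up, even if it is not required to be efficiently computable.

**Corollary 1.** *Let $\varphi:\mathcal X_n\to\mathcal X_{n'}$ be any map. Suppose that every $h\in\mathrm{Sep}(n,n^2)$ equals $h'\circ\varphi$ for some decision tree $h'$ with at most $S$ leaves. Then*
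$$\log S\cdot\log(n'+1)=\Omega(n^{7/22}).$$

**Proof.** Each such tree is the sign of a polynomial of degree at most $\log S$ (Section 2.1). Taking the monomials of $\varphi(x)$ as features gives $\operatorname{dc}(\mathrm{Sep}(n,n^2))\le(n'+1)^{\log S}$. Apply Theorem 2 with $r=2$. ∎

## 5 Conclusion and Future Work

Separated DNFs are learnable in polynomial time with 1-local queries, yet representing them as halfspaces is almost as costly as representing arbitrary DNFs. Separation saves a square root in the dependence on the number of terms. It does not lower the exponent $1/3$ in the dependence on the number of variables.

Two questions remain. First, our exponent only approaches $1/3$ as the polynomial size bound grows. Can $1/3$ be attained with a fixed polynomial number of terms? Second, our bounds do not cover learners that choose their features after seeing the sample. Can such a learner, or any other, learn separated DNFs in quasi-polynomial time without queries?
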